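# An inexact weighted dual barrier method for semidefinite programs with arbitrary sparsity patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized inexact dual barrier method is presented for semidefinite programs of order $n$ with $m$ constraint matrices having $s$ nonzeros in total. No assumption is made on the ranks or the sparsity patterns of these matrices. Let $N=\max\{m,n\}$. For problems that are strictly primal and dual feasible, and from a strictly feasible dual point, the method takes about $\sqrt n$ inexact Newton steps with a constant forcing term. It uses about $N^{3/4}s+\sqrt n\,N^{9/4}$ operations in exact real arithmetic, with the current exponents of matrix multiplication. These counts omit a factor $N^{o(1)}$ and logarithms of the accuracy, the failure probability and the condition of the starting point. For $m=\Theta(n)$ and $s\le n^2$ the exponent of $n$ is $2.75$, against $2.898$ in the recent bound of Song and Zhang. The Schur complement is never assembled. A matrix weight keeps it slowly varying, which allows a preconditioner to be maintained by sampling.

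**Keywords** Semidefinite programming · Dual barrier method · Inexact Newton method · Randomized preconditioning

**Mathematics Subject Classification** 90C22 · 90C51 · 65F08 · 68W20

## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. Write $K\bullet K'=\operatorname{tr}(K^TK')$, $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_iy_iA_i$. We study the semidefinite program (SDP)
$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\ \ X\succeq0, \tag{1}$$
and its dual
$$\max\ b^Ty\quad\text{s.t.}\quad S(y):=C-\mathcal A^Ty\succeq0. \tag{2}$$
The total number of nonzeros in $A_1,\dots,A_m$ is denoted by $s$, and $N=\max\{m,n\}$.

Bellavia, Gondzio and Porcelli [2, Theorem 1] proved that a dual logarithmic barrier method, started near the central path at parameter $\mu_0$, terminates after $O(\sqrt n\ln(n\mu_0/\varepsilon))$ inexact Newton steps. Their theorem leaves the cost of a step open. The residual of each Schur complement system must be of the order of a squared centrality measure divided by $\|A^\dagger\|_2\|S\|_2$, where $A$ is the matrix of $\mathcal A$, and the work needed to reach this tolerance is not bounded. A regularized variant with a Nyström preconditioner is studied in [3].

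Bounds on the total work have been obtained along other lines. We quote them without logarithmic and $N^{o(1)}$ factors, and with the matrix multiplication exponent $9/4$ [18].

- Entrywise assembly of the Schur complement [6] gives $\sqrt n(s^2+N^{9/4})$.
- Cutting plane methods [13] need $m(s+m^2+n^{9/4})$.
- Jiang et al. [11] obtained $\sqrt n(mn^2+N^{9/4})$, which Huang et al. [10] improved for $m$ near $n^2$.

The closest result is due to Song and Zhang [20]. For $m=\Theta(n)$ they solve dense problems in $n^{13/4}$ operations. For sparse problems with $m=\Theta(n)$ and $m\le n$, their Theorem 1.4 gives
$$\min\{\,n^{151/52}+n^{87/52}s^{8/13}+n^{21/26}s,\ \ n^{313/108}+n^{97/108}s\,\}. \tag{3}$$

In this paper the iteration bound of [2] is extended to a bound on the total work. Theorem 1 below concerns strictly feasible problems, with a known strictly feasible dual point. It gives a randomized method with the following properties.

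- The starting point need not be near the central path. Its condition enters only through a logarithm.
- The Newton systems are solved with the constant forcing term $1/3$, and one application of a preconditioner achieves this.
- The number of Newton steps is $\sqrt n$, up to logarithmic factors.
- Up to logarithmic and $N^{o(1)}$ factors, the total number of real arithmetic operations is
$$N^{3/4}s+\sqrt n\,N^{9/4}. \tag{4}$$

For $m=\Theta(n)$ the bound (4) becomes $n^{3/4}(s+n^2)$, which is polynomially smaller than (3) for every $s$. Corollary 1 proves it under the input assumptions and with the output guarantees of [20]. For $s\le n^2$, the amortized cost of a step is that of one dense factorization.

There is a price. The iteration count exceeds that of [2] by a large power of a logarithm, and dense matrices of order $N$ are stored. Nothing is gained over direct assembly when $s=O(n)$, or over the dense bound of [20] when $m=\Theta(n)$ and $s\ge n^{5/2}$.

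The method builds on several known ideas. Weighted central paths are due to Lee and Sidford [12]. Song and Zhang [19] extended them to SDP through a bound on a sum of squares of scaled constraint matrices, which reappears in Lemma 1(b). The control of approximately known residuals by a potential function comes from [5, 4]. Vladu [23] treats the preconditioner as a variable of an interior point method. The new elements here are a system of equations that enforces two matrix inequalities at once (Lemma 1), an explicit direction that reduces its residuals (Lemma 4), and the sampled products that these inequalities permit (Lemma 7).

Section 2 introduces the weighted system and Sect. 3 the algorithm. Convergence is analysed in Sect. 4. Section 5 describes the matrix-free estimation of the residuals. The complexity results are proved in Sect. 6, and Sect. 7 concludes.

**Notation** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_k$ is the $k$th largest singular value. We put $\|v\|_H^2=v^THv$ and $\{K,K'\}=KK'+K'K$. The letter $c$ denotes absolute constants that may change from line to line. In a matrix identity, $O(t)$ is a matrix of Frobenius norm at most $ct$.

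For $W,G\succ0$ define, as in [8],
$$M(W,G)=\big[\operatorname{tr}(A_iWA_jG)\big]_{i,j=1}^m .$$
This matrix is positive definite and is monotone in each argument.

## 2 The weighted dual barrier system

**Assumption 1** We are given $y_0$ with $S_0=S(y_0)\succ0$, numbers $\mu_0>0$ and $\kappa\ge1$, and a matrix $P\succ0$ of order $m$, such that:

(a) some feasible point $X_0$ of (1), which need not be known, satisfies $\kappa^{-1}\mu_0S_0^{-1}\preceq X_0\preceq2\mu_0S_0^{-1}$;

(b) $\kappa^{-1}P\preceq M_0\preceq P$, where $M_0=M(S_0^{-1},S_0^{-1})$.

Every strictly feasible pair satisfies (a) for suitable $\mu_0$ and $\kappa$. The centrality hypothesis of [2] implies (a) for any $\kappa\ge2$. In (b) one may take a multiple of the identity as soon as $\kappa\ge\operatorname{cond}(A)^2\operatorname{cond}(S_0)^2$.

Fix an accuracy $\varepsilon\in(0,n\mu_0]$ and a failure probability $p\in(0,1)$. Put
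$$L=\ln(2N\kappa\, n\mu_0/\varepsilon),\qquad \eta=n/N,\qquad \zeta_*=(10^5n^2\kappa^3)^{-1}.$$
Note that $\eta m\le n$ and $\sqrt N\le n$. Let $\ell$ be the least odd integer above $c_0\ln(3NL/p)$. The absolute constant $c_0$ is chosen last, so $\ell$ is large compared with every $c$. Set
$$\beta=\ell^{-1},\qquad\alpha=\ell^{-4},\qquad\delta=\ell^{-5},\qquad\theta=\ell^{-11},\qquad h=\ell^{-14}.$$

A *state* consists of matrices $V\succ0$ and $F$ of order $n$, a matrix $E$ of order $m$, and parameters $\mu>0$ and $\zeta\ge0$. Both $F$ and $E$ are nonsingular. The state determines
$$G=FF^T,\qquad W=FV^2F^T,\qquad H=M(W,G)+\zeta P,$$
$$X(y)=\tfrac52W-WS(y)G-GS(y)W,\qquad g(y)=b/\mu-\mathcal A(X(y))-2\zeta P(y-y_0).$$
The map $g$ is affine with Jacobian $-2H$. Let $y_*$ be its zero, and write $X_*=X(y_*)$ and $S_*=S(y_*)$. The scaled data are
$$B_0=F^TS_*F,\qquad B_j=\sqrt\eta\,F^T\mathcal A^T(Ee_j)F\quad(1\le j\le m).$$
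Sums over $j$ run from $0$ to $m$ unless marked otherwise.

Let $\mathcal LK=\{V,K\}$, and define
$$Z=\sum_jB_j^2-\tfrac52B_0+I,\qquad r_1=\alpha\ln V-Z,\qquad r_2=V^2-\sum_jB_jV^2B_j-\tfrac34I .$$
The *residual* of the state is the triple
$$\rho=(\rho_1,\rho_2,\rho_3)=(\mathcal Lr_1,\ \mathcal L^{-1}r_2,\ E^THE-I).$$
Triples carry the inner product $\langle u,w\rangle=u_1\bullet w_1+u_2\bullet w_2+\eta\,u_3\bullet w_3$ and its norm $\|u\|$. A state is *centred* if $\|V\|_2\le e^\ell$ and $\|\rho_i\|_2\le2\delta$ for $i=1,2,3$.

These definitions have a variational origin. For $\alpha=\zeta=0$ and $Q=EE^T$, the equations $g=0$ and $\rho=0$ express stationarity of
$$W\bullet\Big(\eta\sum_{i,k}Q_{ik}A_iGA_k+S(y)GS(y)-\tfrac52S(y)+G^{-1}\Big)+\tfrac34\ln\det G-\eta\ln\det Q-b^Ty/\mu .$$
The expression in parentheses is modelled on Lehner's norm formula [15]. If $B_1,\dots,B_m$ are dropped, the equations $r_1=r_2=0$ are solved by $V=I$ and $B_0=I/2$. Then $X_*=\frac34S_*^{-1}$, and the logarithmic barrier is recovered. The term in $\zeta$ serves only to start the method.

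**Lemma 1** *In a centred state, with $\check B=VB_0V^{-1}$:*

(a) $V^2\succeq I/2$, $\ \sum_jB_jV^2B_j\preceq(1+2\delta)V^2$, *and* $\|B_0\|_2\le\|\check B\|_2\le1+\delta$;

(b) $\|Z\|_2\le2\alpha\ell$, $\ \sum_jB_j^2\preceq2I$, *and* $B_0\succeq I/3$;

(c) $\operatorname{tr}V^2\le10n$, $\ W/3\preceq X_*\preceq5W$, *and* $X_*\bullet S_*\le50n$.

*Proof* Since $r_2=\{V,\rho_2\}$, we have $\pm r_2\preceq2\delta(V^2+I)$. Hence
$$\sum_jB_jV^2B_j+(\tfrac34-2\delta)I\preceq(1+2\delta)V^2 .$$
This gives (a), because $B_0$ is symmetric and similar to $\check B$.

The formula $\mathcal L^{-1}K=\int_0^\infty e^{-tV}Ke^{-tV}dt$ gives $\|r_1\|_2\le2\delta$, so $\|Z\|_2\le2\alpha\ell$. The rest of (b) follows from $0\preceq\sum_jB_j^2=Z+\frac52B_0-I$.

Let $\tau=\operatorname{tr}V^2$. Taking the inner product of the last identity with $V^2$ and using (a) gives $\frac52V^2\bullet B_0\le2.01\tau$. Thus $V^2\bullet B_0^2\le0.81\tau$. Also
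$$\sum_{j\ge1}\|VB_j\|_F^2\le\eta\operatorname{tr}(E^THE)\le(1+2\delta)n.$$
The trace of the definition of $r_2$ now yields $\tau\le0.82\tau+1.8n$, so $\tau\le10n$. Finally,
$$X_*=FV(\tfrac52I-\check B-\check B^T)VF^T .$$
This gives the bounds on $X_*$, and $X_*\bullet S_*\le5V^2\bullet B_0\le50n$. ∎

We record some consequences, valid in a centred state for symmetric $Y$ and arbitrary $K$ and $K_j$. Working in an eigenbasis of $V$ gives
$$\|VY\|_F\le\|\mathcal LY\|_F\le2\|VY\|_F,\qquad \|\mathcal L^{-1}K\|_F,\ \|\mathcal L^{-1}(VK)\|_F,\ \|\mathcal L^{-1}(KV)\|_F\le\|K\|_F. \tag{5}$$
The integral formula, with $\|Ve^{-tV}\|_2\le\min\{e^\ell,1/t\}$ and $\|e^{-tV}\|_2\le e^{-t/2}$, gives
$$\|\mathcal L^{-1}(VK)\|_2,\ \|\mathcal L^{-1}(KV)\|_2\le c\ell\|K\|_2 . \tag{6}$$
Lemma 1(a) and (b) give
$$\sum_j\|VB_jK\|_F^2\le2\|VK\|_F^2,\qquad\Big\|\sum_jK_jB_j\Big\|_F^2\le2\sum_j\|K_j\|_F^2 . \tag{7}$$
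For $v\in\mathbb R^m$, the matrix $A_v=F^T(\mathcal A^Tv)F$ satisfies
$$\|VA_v\|_F=\|v\|_{M(W,G)}\le\|v\|_H . \tag{8}$$

The next lemma will determine how fast $\mu$ and $\zeta$ can be reduced.

**Lemma 2** *Let the state be centred.*

(a) *If $\zeta=0$, then $\|b/\mu\|_{H^{-1}}\le c\sqrt n$.*

(b) *If $\mu=\mu_0$, then $H\succeq(\zeta+\zeta_*)P$ and $(\zeta+\zeta_*)\|P(y_*-y_0)\|_{H^{-1}}\le c\sqrt n$.*

*Proof* (a) Here $b/\mu=\mathcal A(X_*)$. By Lemma 1(c) and (8),
$$v^Tb/\mu\le5\|VA_v\|_F\|V\|_F\le c\sqrt n\,\|v\|_H .$$

(b) Multiplying $g(y_*)=0$ by $y_*-y_0$ gives
$$2\zeta\|y_*-y_0\|_P^2=(S_0-S_*)\bullet(X_0/\mu_0-X_*)\le52n-S_*\bullet S_0^{-1}/\kappa .$$
Therefore $\zeta\|y_*-y_0\|_P^2\le26n$ and $S_*\bullet S_0^{-1}\le52n\kappa$. In particular $S_*\preceq52n\kappa S_0$.

By Lemma 1, $G\succeq S_*^{-1}/3$ and $W\succeq G/2$. It follows that
$$M(W,G)\succeq\frac{M_0}{18(52n\kappa)^2}\succeq\zeta_*P .$$
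Moreover,
$$\zeta_*\|y_*-y_0\|_P^2\le\zeta_*\kappa\|S_0^{-1/2}S_*S_0^{-1/2}-I\|_F^2\le1.$$
The quantity to be bounded is at most $(\zeta+\zeta_*)^{1/2}\|y_*-y_0\|_P\le\sqrt{26n+1}$. ∎

## 3 The inexact weighted dual barrier algorithm

Algorithm 1 stores a state, a dual iterate $y$ close to $y_*$, and symmetric estimates $\tilde\rho_i$ of the residuals. It uses the map
$$\mathcal J(V,B,D)=\mathcal L^{-1}(VK+K^TV),\qquad K=V(\tfrac12I-\beta B)D .$$
It also uses the function $\operatorname{clip}$, which moves every eigenvalue of a symmetric matrix to the nearest point of $[-\ell,\ell]$.

**Algorithm 1** The inexact weighted dual barrier algorithm

**input:** The data of Assumption 1, $\varepsilon$ and $p$.
**output:** An approximate solution $(X,y)$.

1. Set $\mu\leftarrow\mu_0$, $\zeta\leftarrow n/h^2$, $y\leftarrow y_0$, $V\leftarrow I$ and $\tilde\rho\leftarrow0$. Choose $F$ and $E$ with $F^TS_0F=I/2$ and $\zeta E^TPE=I$.
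2. **while** $\zeta>0$ or $100n\mu>\varepsilon$ **do**
3. Set $\tilde\psi_i\leftarrow(\tilde\rho_i/\delta)^\ell$. Set $u\leftarrow(\tilde\psi_1/\Lambda,\ \tilde\psi_2/\Lambda,\ \operatorname{clip}(\tilde\psi_3/\Lambda))$, with the least $\Lambda\in\{1,2,4,\dots\}$ for which $\|u\|\le1$.
4. Set $D\leftarrow\mathcal L^{-1}u_2$ and $\tilde B\leftarrow F^TS(y)F$.
5. Set $V\leftarrow V-h(u_1+\mathcal J(V,\tilde B,D))$, $\ F\leftarrow F(I+hD/2)$ and $E\leftarrow E(I-hu_3/2)$.
6. If $\zeta>0$, set $\zeta\leftarrow\max\{0,\ \zeta-h\delta(\zeta+\zeta_*)/\sqrt n\}$. Otherwise set $\mu\leftarrow\mu/(1+h\delta/\sqrt n)$.
7. Set $y\leftarrow y+\Delta y$, where the inexact Newton step satisfies
$$2H\Delta y=g(y)+r,\qquad\|E^Tr\|\le\tfrac13\|E^Tg(y)\|. \tag{9}$$
8. Update the estimates so that
$$\|\tilde\rho_i-\rho_i\|_2\le\theta,\qquad i=1,2,3. \tag{10}$$
9. **end while**
10. Repeat Line 7 another $\lceil2L\rceil$ times. **Return** $y$ and $X=\mu X(y)$.

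In a centred state, $\Delta y=\frac12EE^Tg(y)$ satisfies (9), since then $E^Tr=\rho_3E^Tg(y)$. Further, $g(y+\Delta y)=-r$ and $\|g(y)\|_{H^{-1}}=2\|y-y_*\|_H$. Hence every step satisfying (9) at least halves $\|y-y_*\|_H$.

The initial state is centred. Indeed, $X(y_0)=\frac34S_0^{-1}$, so Assumption 1 gives $\|g(y_0)\|_{M_0^{-1}}\le2\sqrt n$. Thus $\|y_0-y_*\|_H\le h$, and $\|B_0-I/2\|_F\le h$ by (8). Also $\|\rho_3\|_2\le h^2$ and $\sum_{j\ge1}\|B_j\|_F^2\le h^2$. Consequently $\|\rho_i\|_2\le ch$ for all $i$, and (10) holds initially.

## 4 Convergence analysis

In this section we assume that Line 8 achieves (10). We first study a differentiable curve of centred states, with derivatives denoted by primes. The curve has *velocity* $u=(u_1,u_2,u_3)$, a triple of symmetric matrices, if
$$F'=-\tfrac12FD,\qquad E'=\tfrac12Eu_3,\qquad V'=u_1+\mathcal J(V,B_0,D),\qquad\text{where }D=\mathcal L^{-1}u_2 .$$
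The motion of the parameters is measured by
$$f=(1/\mu)'\,b-2\zeta'P(y_*-y_0),\qquad\gamma=\|f\|_{H^{-1}}+\sqrt n\,\|\zeta'E^TPE\|_2 .$$

**Lemma 3** *Along such a curve,*
$$\|\rho'\|+\|y_*'\|_H+\|(VB_0)'\|_F+\|E^TH'E\|_2\le c(\|u\|+\gamma).$$

*Proof* By (5) and Lemma 1, $\|VD\|_F\le\|u\|$ and $\|V'-u_1\|_F\le c\|VD\|_F$. Put
$$D_W=F^{-1}W'F^{-T}=\mathcal Lu_1-\beta(V^2B_0D+DB_0V^2).$$
For symmetric $Y$ it satisfies
$$|D_W\bullet Y|\le c\|u\|\,\|VY\|_F . \tag{11}$$

For a symmetric $Y$ of order $m$ and $j\ge1$, let $B_j^Y=\frac12\sum_{i\ge1}Y_{ij}B_i$. Then
$$\sum_{j\ge1}\|VB_j^Y\|_F^2\le\tfrac\eta4\operatorname{tr}(YE^THEY),\qquad\sum_{j\ge1}B_j^YB_j=\sum_{j\ge1}B_jB_j^Y . \tag{12}$$
Define $\dot B_0=-A_{y_*'}$, $\ \dot B_j=B_j^{u_3}$ for $j\ge1$, and $U_j=\dot B_j-B_jD$. Then $B_j'=\dot B_j-\frac12\{D,B_j\}$. Let
$$q^2=\sum_j\|VU_j\|_F^2+\|D\|_F^2+\eta\|u_3\|_F^2 .$$

*The dual variable.* Differentiating $g(y_*)=0$ and multiplying by any $v\in\mathbb R^m$ gives
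$$D_W\bullet(\tfrac52A_v-\{A_v,B_0\})-2VA_v\bullet VU_0+2\zeta v^TPy_*'=v^Tf . \tag{13}$$
The terms that contain $y_*'$ add up to $2v^THy_*'$. By (7), (8) and (11), the other terms on the left are at most $c\|u\|\|v\|_H$ in absolute value. Hence $\|y_*'\|_H$, $q$ and $\|(VB_0)'\|_F$ are all at most $c(\|u\|+\gamma)$.

*The first residual.* We have $Z'=\dot Z-\frac12\{D,Z\}$, where
$$\dot Z=\sum_j\big(\{\dot B_j,B_j\}-B_jDB_j\big)-\tfrac52\dot B_0+D .$$
By (12), the sum equals $\sum_{j\ge1}(\dot B_j+U_j)B_j+U_0B_0+B_0\dot B_0$. Since $V\dot B_0=\check BVD+VU_0$, (7) and (12) give
$$V\dot Z=(\check B^2-\tfrac52\check B+I)VD+O(q). \tag{14}$$
By (6), $\|Vr_1\|_2\le c\ell\delta$. As $\ln V$ commutes with $V$, it follows that $\|V\{D,Z\}\|_F\le c\alpha\ell\|VD\|_F$.

In an eigenbasis of $V$ with eigenvalues $v_i$, we have $\mathcal L(\ln V)'=\mathcal KV'$. Here $\mathcal K$ multiplies entry $(i,k)$ by
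$$(v_i+v_k)\frac{\ln v_i-\ln v_k}{v_i-v_k}\in[2,c\ell],$$
with the value $2$ when $v_i=v_k$. From $\rho_1'=\mathcal Lr_1'+\{V',r_1\}$ we obtain
$$\rho_1'=\alpha\mathcal Ku_1-\mathcal L\dot Z+O(\alpha\ell\|VD\|_F+\delta\|u\|). \tag{15}$$
Together with (14), this bounds $\rho_1'$.

*The second residual.* We have $r_2'=\dot r+\frac12\{D,r_2\}$, where
$$\dot r=D_W-\sum_j\big(B_jD_WB_j+U_j^TV^2B_j+B_jV^2U_j\big)+\tfrac34D .$$
Since $\mathcal L\rho_2'=r_2'-\{V',\rho_2\}$ and $r_2=\{V,\rho_2\}$, (5) gives
$$\rho_2'=\mathcal L^{-1}\dot r+O(\delta\|u\|). \tag{16}$$
For symmetric $Y$,
$$Y\bullet\dot r=D_W\bullet\Big(Y-\sum_jB_jYB_j\Big)-2\sum_jVB_jY\bullet VU_j+\tfrac34Y\bullet D . \tag{17}$$
By (7) and (11) this is at most $c(\|u\|+q)\|VY\|_F$. By duality and (5), $\|\mathcal L^{-1}\dot r\|_F\le c(\|u\|+q)$.

*The third residual.* We have
$$\rho_3'=\tfrac12\{u_3,I+\rho_3\}+E^TH'E,\qquad E^TH'E=\Gamma+\zeta'E^TPE, \tag{18}$$
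where $\eta\Gamma_{ij}=\operatorname{tr}(B_iD_WB_j)-\operatorname{tr}(B_iV^2B_jD)$. For a unit vector $v$, (8) and (11) give
$$|v^T\Gamma v|=|D_W\bullet A_{Ev}^2-VA_{Ev}\bullet VA_{Ev}D|\le c\|u\|.$$
For symmetric $Y$,
$$\eta\,Y\bullet\Gamma=D_W\bullet\sum_{j\ge1}\{B_j^Y,B_j\}-2\sum_{j\ge1}VB_j^Y\bullet VB_jD . \tag{19}$$
By (7), (11) and (12) this is at most $c\sqrt\eta\,\|Y\|_F\|u\|$. Thus $\sqrt\eta\|\Gamma\|_F\le c\|u\|$. Finally, $\sqrt\eta\|\zeta'E^TPE\|_F\le\gamma$ because $\eta m\le n$. ∎

We now show that the residual changes in a direction positively correlated with the velocity.

**Lemma 4** *Along the same curve, $\langle u,\rho'\rangle\ge\alpha\|u\|^2-c\gamma\|u\|$.*

*Proof* The derivative $\rho'$ is linear in $(u,\mu',\zeta')$. By Lemma 3 with $u=0$, the part due to the parameters has norm at most $c\gamma$. We may therefore assume $\mu'=\zeta'=0$.

Equation (13) with $v=y_*'$ gives
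$$0\ge D_W\bullet(\{\dot B_0,B_0\}-\tfrac52\dot B_0)+2V\dot B_0\bullet VU_0 .$$
By (18), $\eta\,u_3\bullet\rho_3'=\eta\operatorname{tr}(u_3E^THEu_3)+\eta\,u_3\bullet\Gamma$. We apply (12) to one half of the first term and (19) to the second:
$$\eta\,u_3\bullet\rho_3'\ge D_W\bullet\sum_{j\ge1}\{\dot B_j,B_j\}+2\sum_{j\ge1}V\dot B_j\bullet VU_j+\tfrac\eta3\|u_3\|_F^2 .$$
Add these two inequalities to (17) with $Y=D$. The terms in $D_W$ add up to $D_W\bullet\dot Z$, and those in $U_j$ add up to $2\sum_j\|VU_j\|_F^2$. Hence
$$D\bullet\dot r+\eta\,u_3\bullet\rho_3'\ge D_W\bullet\dot Z+q^2/3 .$$
Put $a=VD$. Using (15), (16) and the formula for $D_W$, we get
$$\langle u,\rho'\rangle\ge2\alpha\|u_1\|_F^2+\tfrac13q^2-2\beta\,\check Ba\bullet V\dot Z-c\alpha\ell\|u_1\|_F\|a\|_F-c\delta\|u\|^2 . \tag{20}$$

The term in $\beta$ controls $a$. By the definition of $r_2$,
$$\|a\|_F^2=\|\check Ba\|_F^2+\sum_{j\ge1}\|V\dot B_j-VU_j\|_F^2+\tfrac34\|D\|_F^2+\operatorname{tr}(Dr_2D).$$
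The two middle terms are at most $cq^2$, and the last is at most $c\delta\|a\|_F^2$. So $\|a\|_F\le1.1\|\check Ba\|_F+cq$. By (14) and $\|\check B\|_2\le1.1$,
$$\check Ba\bullet V\dot Z\le(1.1-2.5+1.1)\|\check Ba\|_F^2+cq\|\check Ba\|_F\le-0.1\|a\|_F^2+cq^2 .$$
Also $c\alpha\ell\|u_1\|_F\|a\|_F\le\frac\alpha2\|u_1\|_F^2+c\ell^{-2}\|a\|_F^2$. For large $\ell$, (20) is therefore at least
$$\tfrac32\alpha\|u_1\|_F^2+0.1\beta\|a\|_F^2+\tfrac14\eta\|u_3\|_F^2-c\delta\|u\|^2 .$$
As $\|u_2\|_F\le2\|a\|_F$, this is at least $\alpha\|u\|^2$. ∎

To keep the iterates centred we use the potential
$$\Psi=\operatorname{tr}(\rho_1/\delta)^{\ell+1}+\operatorname{tr}(\rho_2/\delta)^{\ell+1}+\eta\operatorname{tr}(\rho_3/\delta)^{\ell+1}.$$

**Lemma 5** *Suppose that an iteration starts in a centred state with (10), $\Psi\le200n$ and $\|y-y_*\|_H\le\sqrt\ell\,h$. Then after Line 7 the state is centred, the last two inequalities hold again, and $\rho$ has changed by at most $1$ in the norm $\|\cdot\|$.*

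*Proof* Replace $h$ by $t\in[0,h]$ in Line 5, and interpolate $\zeta$ and $1/\mu$ linearly. Symbols without an argument in Lines 3–5 keep their values from the start of the iteration. We argue on an initial interval on which the state is centred. There, Lemma 2 gives $\gamma\le c\delta$.

*The velocity.* With $D_t=D(I+tD/2)^{-1}$, the velocity at time $t$ is $-w$, where
$$w_1=u_1+\mathcal J(V,\tilde B,D)-\mathcal J(V(t),B_0(t),D_t),\qquad w_2=\{V(t),D_t\},\qquad w_3=u_3(I-tu_3/2)^{-1}.$$
By (5), (8) and Lemma 1, we have $\|V(t)-V\|_F\le ch$, $\ \|V(D_t-D)\|_F\le ch$ and $\|w\|\le c$. Lemma 3 and (8) then give $\|V(t)B_0(t)-V\tilde B\|_F\le c\sqrt\ell\,h$.

The matrices $K$ in the two values of $\mathcal J$ thus differ by $O(\sqrt\ell\,h)$. Subtracting the Lyapunov equations that define these values, and using (5), shows that the values also differ by $O(\sqrt\ell\,h)$. Since $\|u_3\|_2\le\ell$, we obtain
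$$\|w-u\|\le c\ell h,\qquad\|w_3-u_3\|_2\le\ell^2h.$$
Lemmas 3 and 4 and (18) now give
$$\|\rho'\|\le c,\qquad\|\rho_3'+u_3\|_2\le c,\qquad\langle u,\rho'\rangle\le-\alpha\|u\|^2+c\delta . \tag{21}$$
In particular $\|\rho_i(t)-\tilde\rho_i\|_2\le\theta+c\ell h\le2\theta$.

*The potential.* We have $\Psi'=\frac{\ell+1}\delta\langle\psi,\rho'\rangle$, where $\psi_i=(\rho_i(t)/\delta)^\ell$. Write $\tilde\psi=\Lambda(u+e)$ with $e=(0,0,e_3)$, and put $\nu=\eta\|e_3\|_*$. By the definition of the clip, $\eta\,e_3\bullet u_3=\ell\nu$. So (21) gives
$$\langle\tilde\psi,\rho'\rangle\le\Lambda(-\alpha\|u\|^2-\ell\nu/2+c\delta).$$

Fix $i$, and let $x=\rho_i(t)/\delta$, $\tilde x=\tilde\rho_i/\delta$ and $\xi=2\theta/\delta=2\ell^{-6}$. We use the expansion
$$x^\ell-\tilde x^\ell=\sum_{k=0}^{\ell-1}x^k(x-\tilde x)\tilde x^{\ell-1-k},$$
Weyl's inequality $\sigma_k(x)\le\sigma_k(\tilde x)+\xi$, and the trace inequality $|\operatorname{tr}(K_1\cdots K_4)|\le\sum_k\sigma_k(K_1)\cdots\sigma_k(K_4)$ [9, Sect. 3.3]. They give
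$$|(\psi_i-\tilde\psi_i)\bullet\rho_i'|\le\ell\xi\sum_k(\sigma_k(\tilde x)+\xi)^{\ell-1}\sigma_k(\rho_i').$$
Treating $z\ge1/2$ and $z<1/2$ separately shows that
$$(z+\xi)^{\ell-1}\le4z^\ell+1/N\qquad(z\ge0). \tag{22}$$
Moreover $\sigma_k(\tilde x)^\ell=\Lambda(\sigma_k(u_i)+\sigma_k(e_i))$. With (21), this yields
$$|\langle\psi-\tilde\psi,\rho'\rangle|\le c\ell^{-5}\Lambda(1+\ell\nu).$$
Therefore
$$\langle\psi,\rho'\rangle\le\Lambda(-\ell^{-4}\|u\|^2-\ell\nu/4+c\ell^{-5}).$$

It follows that $\Psi'<0$ if $\|u\|\ge1/3$ or $\nu\ge1$. In the remaining case $\Lambda=1$, because halving $\Lambda$ at most doubles $\|u\|$. Then
$$\|\tilde\psi_1\|_*+\|\tilde\psi_2\|_*+\eta\|\tilde\psi_3\|_*\le\sqrt{3n}+1 .$$
Since $\|x\|_2\le2$, (22) gives $\Psi\le4(4\sqrt{3n}+7)<200n$. In either case $\Psi$ cannot rise above $200n$.

*Conclusion.* The bound $\Psi\le200n$ implies $\|\rho_i\|_2\le(200N)^{1/(\ell+1)}\delta<2\delta$. Lemma 1 gives $V^2\succeq I/2$ and $\|V\|_2<e^\ell$. By continuity, the state is centred on all of $[0,h]$.

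By Lemma 3, $\rho$ moves by at most $ch\le1$, and before Line 7 we have $\|y-y_*\|_H\le(1+ch)(\sqrt\ell\,h+ch)$. Line 7 halves this distance. ∎

## 5 Matrix-free implementation

As in [20], real arithmetic operations, comparisons, square roots and Gaussian samples have unit cost. The notation $\widetilde O$ hides powers of $\ell$ and a factor $N^{o(1)}$.

Let $\omega(a_1,a_2,a_3)$ be the exponent of the product of an $N^{a_1}\times N^{a_2}$ matrix with an $N^{a_2}\times N^{a_3}$ matrix. Fix
$$\bar\omega\ge\max\{\omega(1,1,1),\ \omega(1,1,\tfrac12)+\tfrac14\}. \tag{23}$$
The current bounds $\omega(1,1,1)\le9/4$ and $\omega(1,1,\frac12)=2$ allow $\bar\omega=9/4$; see [18] and [20, Sect. 1.1]. The earlier bounds of [1] allow $\bar\omega=2.372$.

The function $\omega$ is symmetric and convex [16], and $\omega(1,\frac12,\frac12)\le(1+\bar\omega)/2\le\bar\omega-\frac12$. Hence a product with dimensions $N,d_1,d_2$ costs
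$$\widetilde O\big(N^{\bar\omega-1}\sqrt{d_1d_2}\big)\qquad\text{for }\sqrt N\le d_1,d_2\le N . \tag{24}$$
Inverses, Cholesky factors and orthonormal bases of ranges cost $\widetilde O(N^{\bar\omega})$.

The operator $\mathcal L^{-1}$, the matrix $\ln V$ and the function $\operatorname{clip}z=\frac12(|z+\ell|-|z-\ell|)$ are evaluated through
$$\frac1{v+w}=\frac2\pi\int_0^\infty\!\frac{t^2\,dt}{(v^2+t^2)(w^2+t^2)},\quad \ln v=\int_0^\infty\!\Big(\frac t{1+t^2}-\frac t{v^2+t^2}\Big)dt,\quad |z|=\frac2\pi\int_0^\infty\!\frac{z^2\,dt}{z^2+t^2}.$$
Here $v,w\in[\frac12,e^\ell]$ and $|z|\le3^\ell$. In the variable $\ln t$ the integrands decay exponentially and are analytic in a strip of fixed width. The trapezoidal rule with $\ell^{O(1)}$ nodes therefore has error at most $e^{-\ell^2}$ [21, Theorem 5.1]. Errors of this size are absorbed by the tolerances in Lemma 5 and below, and we do not mention them again.

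Thus $\mathcal L^{-1}K$ is a sum of $\ell^{O(1)}$ terms $RKR$ with explicitly known matrices $R$. Lines 3–7 cost $\widetilde O(s+N^{\bar\omega})$, and it remains to implement Line 8. We need two standard tools.

**Lemma 6** *For matrices with at most $N$ rows and columns, each of the following holds with probability at least $1-e^{-\ell}$.*

(a) *Let $Y$ be square of order at least $d\ge4$, and let $\Omega$ be a standard Gaussian matrix with $d$ columns. The orthogonal projector $\Pi$ onto the range of $(YY^T)^{\ell^2}Y\Omega$ satisfies*
$$\|(I-\Pi)Y\|_2\le(1+1/\ell)\,\sigma_{d-1}(Y).$$

(b) *Let $T(z)=\sum_iz_iT_i$, where $\|\sum_iT_iT_i^T\|_2\le c$ and $\|\sum_iT_i^TT_i\|_2\le c\lambda$ with $1\le\lambda\le N$. Let $e^{-\ell}\le\xi\le1$ and $r=\lceil\ell^4\lambda/\xi^2\rceil$. For independent standard Gaussian vectors $z^1,\dots,z^r$,*
$$\Big\|\frac1r\sum_kT(z^k)T(z^k)^T-\sum_iT_iT_i^T\Big\|_2\le\xi .$$

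*Proof* (a) Let $\bar Y=(YY^T)^{\ell^2}Y$. By [7, Theorem 1.1], $\mathbb E\|(I-\Pi)\bar Y\|_2\le5N\sigma_{d-1}(\bar Y)$. By [7, Proposition 8.6], $\|(I-\Pi)Y\|_2^{2\ell^2+1}\le\|(I-\Pi)\bar Y\|_2$. Markov's inequality completes the proof.

(b) By [22, Theorem 4.1.1], $\Pr(\|T(z)\|_2\ge t)\le2Ne^{-t^2/(c\lambda)}$. Replace by zero every summand with $\|T(z^k)\|_2^2>\ell^2\lambda$. This alters the sum with probability at most $2Nre^{-\ell^2/c}$, and alters the mean of a summand by at most $\xi/2$. The new summands have norm and variance at most $c\ell^2\lambda$. By the matrix Bernstein inequality [22, Theorem 6.1.1], their average deviates from its mean by $\xi/2$ with probability at most
$$2N\exp\big(-r\xi^2/(c\ell^2\lambda)\big)\le2Ne^{-\ell^2/c}.\qquad∎$$

The next lemma uses the inequalities of Lemma 1 to approximate the residuals by sampling. The cost of applying an approximation to $d$ vectors grows only like $\sqrt d$. Put $\theta'=\theta/\ell^2$ and
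$$\mathcal C_1=\mathcal C_2=N^{1/4}s+N^{\bar\omega},\qquad\mathcal C_3=N^{1/4}s+\sqrt\eta\,N^{\bar\omega}.$$

**Lemma 7** *Let the state be centred and let $\|y-y_*\|_H\le\sqrt\ell\,h$. In $\widetilde O(s+N^{\bar\omega})$ operations one can set up implicit matrices $\hat\rho_1,\hat\rho_2,\hat\rho_3$ that satisfy $\|\hat\rho_i-\rho_i\|_2\le\theta'$ with probability at least $1-c\ell e^{-\ell}$. The product of $\hat\rho_i$ or $\hat\rho_i^T$ with any $d\le N$ vectors costs $\widetilde O(N^{\bar\omega}+\sqrt d\,\mathcal C_i)$.*

*Proof* *A basic operation.* Consider a trilinear form
$$(x,x',v)\mapsto(K_1x)^T\,\mathcal A^T(K_3v)\,(K_2x'),$$
with explicitly known square matrices $K_i$. Fixing one argument at a vector $z$ leaves a matrix $T(z)$. We want to apply $\sum_{k\le r}T(z^k)T(z^k)^T$ to vectors $x^1,\dots,x^d$, where $r=\widetilde O(N)$.

The factors $K_i$ that act on the $z^k$, on the $x^l$ and on the results are applied once, at cost $\widetilde O(N^{\bar\omega})$. What remains has the same form with the tensor of the entries of $A_1,\dots,A_m$, and with one matrix $K_iK_i^T$ inserted in the middle. Contracting this tensor with a vector or with a matrix takes one pass over its $s$ nonzeros. There are two ways to organize the computation.

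- *Loop over $k$.* Contract the tensor with $z^k$, and perform three dense products with $d$ columns.
- *Loop over $l$.* Contract the tensor with $x^l$. Multiply by $[z^1,\dots,z^r]$ and then by $K_iK_i^T$, obtaining vectors $w^1,\dots,w^r$. Form $\sum_kz^k(w^k)^T$ and contract the tensor with this matrix.

We choose the shorter loop. It has $\min\{r,d\}$ rounds. Each consists of $O(s)$ operations and three dense products, one of whose dimensions is $\max\{r,d\}$.

*Splitting the weight.* For $4\le k<n$, let $\Pi_k$ be the projector of Lemma 6(a) for $Y=V$ and $d=k$. Put $\Pi_k=I$ for $k\ge n$ and $\Pi_k=0$ in the remaining cases. (If $n=1$, then $N=1$ and all residuals are formed directly.) Since $\operatorname{tr}V^2\le10n$,
$$\operatorname{rank}\Pi_k\le k,\qquad\|(I-\Pi_k)V\|_2^2\le cn/k . \tag{25}$$

*The third residual.* Let $\Pi=\Pi_{\lceil\sqrt N\rceil}$. Then
$$v^TE^TM(W,G)Ev=\|\Pi VA_{Ev}\|_F^2+\|(I-\Pi)VA_{Ev}\|_F^2 .$$
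The matrix of the first quadratic form is exactly of the basic type, with the $z^k$ an orthonormal basis of the range of $\Pi$.

For the second form, define $T(z)$ by $T(z)^Tv=(I-\Pi)VA_{Ev}z$. Its matrix is then $\sum_iT_iT_i^T\preceq2I$. By Lemma 1(b) and (25),
$$\sum_iT_i^TT_i=\eta^{-1}(I-\Pi)V\Big(\sum_{j\ge1}B_j^2\Big)V(I-\Pi)\preceq c\sqrt N\,I .$$
Lemma 6(b) gives accuracy $\theta'$ with $r=\widetilde O(\sqrt N)$ samples. Adding the known matrix $\zeta E^TPE-I$ defines $\hat\rho_3$.

In both parts the number of rounds is at most $\sqrt{rd}=\widetilde O(N^{1/4}\sqrt d)$. The dense products have dimensions at most $N$, $n$ and $\max\{r,d\}$. By (24), their total cost is $\widetilde O(\sqrt N\cdot N^{\bar\omega-1}\sqrt{nd})$. This gives the bound with $\mathcal C_3$.

*The first two residuals.* Let
$$Z_1=\sum_{j\ge1}B_j^2,\qquad Z_2=V^{-1}\Big(\sum_{j\ge1}B_jV^2B_j\Big)V^{-1}.$$
Both can be sampled by Lemma 6(b) with $\lambda=1$. For $Z_1$ take $T_j=B_j$. For $Z_2$ let $T(z)$ be the matrix with columns $V^{-1}B_jVz$, $j\ge1$. Then $\sum_iT_iT_i^T=Z_2\preceq2I$ by Lemma 1(a), and by (8),
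$$\sum_i\|T_iv\|^2=\eta\|V^{-1}A_{Ev}V\|_F^2\le c\|v\|^2 .$$

Write $V=\sum_kV_k$, where $V_k=(\Pi_{2k}-\Pi_k)V$ and $k=1,2,4,\dots$ runs below $n$. By (25), $V_k$ has rank at most $3k$ and $\|V_k\|_2^2\le cn/k$. For each $k$, sample an approximation $\hat Z_i^{(k)}$ of $Z_i$ with accuracy $\ell^{-17}\sqrt{k/n}$. This takes $r=\widetilde O(n/k)$ samples. The matrices $Y_i=\sum_kV_k\hat Z_i^{(k)}$ satisfy $\|Y_i-VZ_i\|_2\le c\ell^{-16}$. With $\tilde B=F^TS(y)F$, set
$$\hat\rho_1=\mathcal L(\alpha\ln V-\tilde B^2+\tfrac52\tilde B-I)-Y_1-Y_1^T,\qquad\hat\rho_2=\mathcal L^{-1}(V^2-\tilde BV^2\tilde B-\tfrac34I-Y_2V).$$
By (6), the sampling errors contribute at most $c\ell^{-15}$. We also have $\|V(\tilde B-B_0)\|_F\le\sqrt\ell\,h$. By (5) and Lemma 1(a), the use of $\tilde B$ in place of $B_0$ contributes at most $c\sqrt\ell\,h$. The total error is below $\theta'$.

It remains to bound the cost of applying $V_k\hat Z_i^{(k)}$, or its transpose, to $d$ vectors. If $d>3k$, we apply $\hat Z_i^{(k)}$ to a basis of the row space of $V_k$ instead. So the basic operation is used with $d'\le\min\{d,3k\}$ vectors, and $rd'=\widetilde O(N)$. The number of rounds $t=\min\{r,d'\}$ satisfies $t\le d$ and $t=\widetilde O(\sqrt N)$. Hence $t=\widetilde O(N^{1/4}\sqrt d)$. By (24), the dense products cost
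$$\widetilde O\big(tN^{\bar\omega-1/2}\sqrt{N/t}\big)\le\widetilde O(\sqrt d\,N^{\bar\omega}).\qquad∎$$

Forming the matrices $\hat\rho_i$ at every iteration would be too expensive. By Lemma 5 the residuals move slowly in the Frobenius norm, so corrections of low rank suffice. We schedule them dyadically, as is done for vectors in [14].

**Lemma 8** *Line 8 can be implemented in $\widetilde O(\eta^{-1/2}N^{1/4}s+N^{\bar\omega})$ amortized operations per iteration. The implementation ensures (10) as long as the random events of Lemmas 6 and 7 hold.*

*Proof* Fix $i$, and let $R_k$ and $\hat R_k$ be the values of $\rho_i$ and $\hat\rho_i$ after iteration $k$. We argue by induction on $k$, so that Lemma 5 applies to all iterations up to the current one. Then $\|R_0\|_2\le\theta'$ and $\|R_k-R_{k-1}\|_F\le\Delta$. Here $\Delta=1$ for $i=1,2$, and $\Delta=\eta^{-1/2}$ for $i=3$.

Put $d_j=4^{j+1}\lceil\Delta/\theta'\rceil^2$. Let $J$ be the least $j\ge0$ for which $d_j$ is at least the order of $R_k$. We maintain matrices $\tilde R_k$, starting from $\tilde R_0=0$, and output their symmetric parts. At iteration $k$, let $j\le J$ be maximal such that $2^j$ divides $k$.

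- If $j=J$, form $\tilde R_k=\hat R_k$.
- Otherwise apply Lemma 6(a) to $Y=\hat R_k-\tilde R_{k-1}$ with $d=d_j$, and set $\tilde R_k=\tilde R_{k-1}+\Pi Y$.

Let $\epsilon_k=\|\tilde R_k-R_k\|_2$. In the first case, and for $k=0$, we have $\epsilon_k\le\theta'$. In the second case let $k'=k-2^j$, and write
$$Y=(\hat R_k-R_k)+(R_k-R_{k'})+(R_{k'}-\tilde R_{k'})+(\tilde R_{k'}-\tilde R_{k-1}).$$
The last term has rank at most $\sum_{l<j}2^{j-1-l}d_l\le d_j/2$. The second term satisfies
$$\sigma_{d_j/2-1}(R_k-R_{k'})\le2^j\Delta/\sqrt{d_j/4}\le\theta'.$$
Thus $\sigma_{d_j-1}(Y)\le\epsilon_{k'}+2\theta'$, and
$$\epsilon_k\le\theta'+(1+1/\ell)(\epsilon_{k'}+2\theta').$$
The index $k'$ is divisible by $2^{j+1}$, so this recursion has depth at most $J\le\ell$. Hence $\epsilon_k\le c\ell\theta'\le\theta$.

An update of level $j$ occurs at most once in $2^j$ iterations. By Lemma 7 it costs $\widetilde O(N^{\bar\omega}+2^j\Delta\,\mathcal C_i)$. Summing over $j$ and $i$ gives the stated cost. ∎

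## 6 Complexity of the method

**Theorem 1** *Let Assumption 1 hold, let $0<\varepsilon\le n\mu_0$ and $0<p<1$, and let $\bar\omega$ satisfy (23). Recall that $L=\ln(2N\kappa n\mu_0/\varepsilon)$ and $\ell=O(\ln(3NL/p))$. With probability at least $1-p$, Algorithm 1, implemented as in Sect. 5, has the following properties.*

(i) *It terminates after $O(\ell^{20}\sqrt n\,L)$ inexact Newton steps of the form (9).*

(ii) *It returns $y$ with $S(y)\succ0$, and a matrix $X$ for which there is an $\bar X\succ0$ with*
$$\mathcal A(\bar X)=b,\qquad C\bullet\bar X-b^Ty\le\varepsilon,\qquad(1-e^{-L})\bar X\preceq X\preceq(1+e^{-L})\bar X .$$

(iii) *With the choice $\Delta y=\frac12EE^Tg(y)$, the total number of real arithmetic operations is*
$$\widetilde O\big((N^{3/4}s+\sqrt n\,N^{\bar\omega})\,L\big).$$
*In particular, one may take $\bar\omega=9/4$.*

*Proof* Until $\zeta$ reaches zero, Line 6 multiplies $\zeta+\zeta_*$ by $1-h\delta/\sqrt n$. Afterwards it divides $\mu$ by $1+h\delta/\sqrt n$. Since $h\delta=\ell^{-19}$ and $\ln(n/(h^2\zeta_*))=O(L+\ln\ell)$, this proves (i).

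Each iteration relies on at most $c\ell$ random events, each of which fails with conditional probability at most $e^{-\ell}$. By the choice of $\ell$, all of them hold with probability at least $1-p$.

The initial state satisfies the hypotheses of Lemma 5, with $\Psi\le3n$. By Lemmas 5 and 8, these hypotheses hold at every iteration. Multiplying the cost in Lemma 8 by the bound in (i), and using $\sqrt{n/\eta}=\sqrt N$, gives (iii).

At termination $\zeta=0$. So $\bar X=\mu X_*$ satisfies $\mathcal A(\bar X)=b$, and $\bar X\succeq\mu W/3\succ0$ by Lemma 1. After Line 10 we have $\|y-y_*\|_H\le e^{-L}/10$. Now
$$X(y)-X_*=F\{V^2,A_{y-y_*}\}F^T,$$
and (8) gives $\pm(X(y)-X_*)\preceq3\|y-y_*\|_HW\preceq e^{-L}X_*$. Likewise, $\|A_{y-y_*}\|_2\le1/6$ and $B_0\succeq I/3$ give $S_*/2\preceq S(y)\preceq2S_*$. Finally,
$$C\bullet\bar X-b^Ty=\bar X\bullet S(y)\le100n\mu\le\varepsilon.\qquad∎$$

A standard penalty construction removes the need for a starting point. It makes the result directly comparable with (3).

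**Corollary 1** *Let $m=O(n)$. Suppose we are given $R_0\ge1$ and $\lambda\in(0,1]$ such that the box $[-R_0,R_0]^m$ contains an optimal solution $y^\star$ of (2) and a point $y^f$ with $S(y^f)\succeq\lambda I$. Neither point need be known. For $\varepsilon\in(0,1]$ one can compute, with probability at least $1-p$, a vector $y$ and a matrix $X\succeq0$ with*
$$S(y)\succ0,\qquad b^Ty\ge b^Ty^\star-\varepsilon,\qquad C\bullet X\le b^Ty^\star+\varepsilon,\qquad\|\mathcal A(X)-b\|_1\le\varepsilon .$$
*The number of real arithmetic operations is $n^{3/4+o(1)}(s+n^2)(\ln\Theta)^{O(1)}$. Here $\Theta\ge3$ bounds $n$, $m$, $R_0$, $1/\lambda$, $1/\varepsilon$, $1/p$ and the absolute values of the data.*

*Proof* Let $v^\star=b^Ty^\star$, $\ R=1+4R_0\|b\|_1/\lambda$ and $\vartheta=\varepsilon\lambda/(8R)$. Consider
$$\max\ b^Ty-Rt\quad\text{s.t.}\quad S(y)+(t-\vartheta)I\succeq0,\quad t\ge0,\quad|y_i|\le2R_0 .$$
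This problem has order $O(n)$ and $s+O(n)$ nonzeros. Its primal constraints on the diagonal blocks $(X,x_0,x^+,x^-)$ are
$$\mathcal A(X)+x^+-x^-=b,\qquad\operatorname{tr}X+x_0=R .$$

Take the dual point $y=0$, $t=2+\|C\|_F$. Take the primal point $X=RI/(n+1)$, $x_0=R/(n+1)$, $x_i^\pm=1+\max\{0,\pm(b-\mathcal A(X))_i\}$. The eigenvalues of the resulting $S_0$ and $X_0$ lie between $\Theta^{-c}$ and $\Theta^c$. So do those of $M_0$, for which the scalar blocks provide the lower bound. Hence Assumption 1 holds with $P$ a multiple of $I$ and with $\mu_0,\kappa\le\Theta^c$.

Apply Theorem 1 with an accuracy $\Theta^{-c}\le R\vartheta/4$. A convex combination of $y^\star$ and $y^f$ is feasible with $t=0$ and has value at least $v^\star-R\vartheta/2$. On the other hand, suppose that $(y,t)$ is feasible with $t\ge\vartheta$. Then
$$\frac{\lambda y+(t-\vartheta)y^f}{\lambda+t-\vartheta}$$
is feasible for (2). This implies $b^Ty\le v^\star+R(t-\vartheta)/2$, so the value of $(y,t)$ is at most $v^\star-R\vartheta$. The computed point therefore has $t<\vartheta$, $\ S(y)\succ0$ and $v^\star-R\vartheta\le b^Ty\le v^\star$.

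The feasible primal point $(\bar X,\bar x_0,\bar x^+,\bar x^-)$ of Theorem 1(ii) has value at most $v^\star+R\vartheta/4$. Hence $C\bullet\bar X\le v^\star+2R\vartheta$. Its duality gap against the feasible point $(y^\star,\vartheta)$ is at most $2R\vartheta$ and at least $R_0\sum_i(\bar x_i^++\bar x_i^-)$. Thus $\|\mathcal A(\bar X)-b\|_1\le2R\vartheta\le\varepsilon/4$.

Replacing $\bar X$ by the computed block $X$ changes these bounds by at most $e^{-L}R(\|C\|_2+\sum_i\|A_i\|_2)$. This is below $\varepsilon/2$ if the exponent in the accuracy is large enough. ∎

## 7 Conclusions

The iteration bound of the inexact dual barrier method has been turned into a bound on the total work, valid for arbitrary ranks and sparsity patterns. The residual test has a constant forcing term, and the starting point need not be central. For $m=\Theta(n)$, up to logarithmic and $n^{o(1)}$ factors, the work is $n^{3/4}(s+n^2)$.

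The result is theoretical. It assumes exact arithmetic and fast matrix multiplication, and the powers of $\ell$ have not been optimized. For $m=\Theta(n)$ the Newton steps themselves read the constraint data about $\sqrt n$ times, and the remaining passes are spent on estimating the residuals. Whether the term $n^{3/4}s$ can be reduced to $\sqrt n\,s$ is left open.
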